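# The worst-case risk of detecting changes in slope with an $L_0$ penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CPOP algorithm of Maidstone, Fearnhead and Letchford fits a continuous piecewise-linear mean by exactly minimising the residual sum of squares plus an $L_0$ penalty. We determine how far the accuracy of this fit can be improved. Consider $n$ observations with independent standard Gaussian noise, whose mean has at most $m$ changes in slope, where $m\to\infty$ and $n/m\to\infty$. We show that the minimax total squared error is asymptotic to $\frac23 m\log(n/m)$. With the best constant penalty, the worst-case risk of CPOP is asymptotically twice this. With the BIC penalty it is three times this, provided $\log m=o(\log n)$. The factor of two cannot be removed by tuning. We construct a signal on which it is incurred simultaneously by every constant penalty, combined with any non-decreasing segment-length penalty of at most logarithmic growth. The factor is removed by letting the penalty for a changepoint depend on the largest power of two that divides its location. The resulting estimator attains the minimax constant and is computed by the same dynamic programming recursion.

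## 1 Introduction

A common way to describe a trend in a time-series is by a continuous piecewise-linear function, whose changepoints are the times at which the slope changes. Maidstone, Fearnhead and Letchford (2017) estimate such a function by minimising a penalised cost. This is the residual sum of squares, plus a constant $\beta$ for each changepoint, plus an optional penalty $h$ on the length of each segment. Their algorithm, CPOP, finds the exact minimum. In their simulations it often, though not always, estimates the mean more accurately than its competitors. Since there is no optimisation error, any further gain must come from a better criterion. This paper asks how much can be gained by choosing $\beta$ and $h$ well, and how much by any method at all.

To motivate the answer, consider first the estimation of a vector with $s$ non-zero entries in standard Gaussian noise. The minimax risk is about $2s\log(n/s)$, and least squares with a suitable $L_0$ penalty attains it (Donoho et al., 1992; Johnstone, 2019). A continuous piecewise-linear function needs three changepoints to draw an isolated spike. This suggests that, with $m$ changes, the minimax risk is $\frac23m\log(n/m)$ and is attained by $\beta\approx\frac23\log(n/m)$.

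The first suggestion is correct, but the second is not. The three changepoints that draw a spike can also change the level and the slope of the fit. So wherever the signal needs a change whose location is uncertain, the criterion can fit a large noise value at a reduced price. Preventing this takes a larger penalty, under which real features are missed. For Gaussian noise, as $m\to\infty$ and $n/m\to\infty$, we obtain the following limits.

| Estimator | Worst-case risk divided by $m\log(n/m)$ |
|---|---|
| CPOP with the BIC penalty, if $\log m=o(\log n)$ | $2$ |
| CPOP with the best $\beta$ and the best non-decreasing $h$ of at most logarithmic growth, even if chosen from the data | $4/3$ |
| CPOP with the location-dependent penalty of Section 4 | $2/3$ |
| Best possible estimator | $2/3$ |

Earlier theory for this criterion concerns consistency of the estimated changepoints (Fearnhead et al., 2019). Zheng et al. (2022) show that $\beta=(2+\epsilon)\log n$ is enough for this when the changes are few and sufficiently strong. The closest work on risk is by Shen et al. (2022), who extend results of Gao et al. (2020) for piecewise-constant signals. For essentially our class of signals, they show that the minimax risk has order $m\log(en/m)$ once there are enough changes to draw a spike, and that $L_0$ methods attain this order. Risk bounds for trend-filtering are given by Guntuboyina et al. (2020). These risk bounds hold up to unspecified constants, and so cannot separate the rows of the table. We are not aware of an earlier determination of any of its entries.

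The paper is arranged as follows. Section 2 sets out the model and the penalties. Section 3 gives the worst-case risk of CPOP and describes the signal behind our lower bound. Section 4 introduces a penalty that attains the minimax constant, and Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2 Model Definition

We observe $y_t=f_t+Z_t$ for $t=1,\ldots,n$, where the $Z_t$ are independent standard Gaussian variables. Any other known variance can be dealt with by rescaling.

A set of changepoints is a subset $\tau=\{\tau_1<\cdots<\tau_k\}$ of $\{1,\ldots,n-1\}$, and we put $\tau_0=0$ and $\tau_{k+1}=n$. Let $S_\tau\subset\mathbb R^n$ consist of the values at $1,\ldots,n$ of continuous functions that are linear on each $[\tau_i,\tau_{i+1}]$. Write $P_\tau$ for the orthogonal projection onto $S_\tau$. The signals with at most $m$ changes in slope form the class
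$$\mathcal F_{n,m}=\bigcup_{|\tau|\le m}S_\tau .$$
There is no restriction on the size or spacing of the changes. Unless stated otherwise, limits are taken as
$$m\to\infty,\qquad n/m\to\infty. \tag{1}$$

CPOP returns $\hat f=P_{\hat\tau}y$, where $\hat\tau$ minimises $\|y-P_\tau y\|^2+\mathrm{pen}(\tau)$ with
$$\mathrm{pen}(\tau)=\beta|\tau|+\sum_{i=0}^{|\tau|}h(\tau_{i+1}-\tau_i). \tag{2}$$
Our results hold however ties are broken.

Fix a constant $C_0$. We call $(\beta,h)$ a *standard penalty* if $\beta>0$, $h$ is non-decreasing, and $0\le h(s)\le C_0\log(2s)$. This includes BIC, where $\beta=2\log n$ and $h=0$. It also includes logarithmic segment-length penalties like those of Zhang and Siegmund (2007) and Davis et al. (2006). Maidstone et al. (2017) require $h$ to be non-negative and non-decreasing. The growth condition is ours. Without one, monotonicity would be no restriction, because adding a multiple of $s$ to $h(s)$ does not alter the estimator.

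For a given signal $f$, define
$$r_\tau=f-P_\tau f,\qquad B(\tau)=\|r_\tau\|,\qquad G(\tau)=\|P_\tau Z\|^2 .$$
Thus $B(\tau)^2$ measures the signal that is missed and $G(\tau)$ the noise that is fitted. By orthogonality,
$$\|\hat f-f\|^2=B(\hat\tau)^2+G(\hat\tau).$$
Subtracting $\|Z\|^2$ from the penalised cost shows that $\hat\tau$ minimises
$$F(\tau)=B(\tau)^2+2\langle Z,r_\tau\rangle-G(\tau)+\mathrm{pen}(\tau). \tag{3}$$

## 3 Worst-Case Performance of CPOP

### 3.1 Constant Penalties

When the penalty is large enough, the worst-case risk is due to changes that are just too weak to pay for themselves.

**Theorem 3.1.** *Assume (1). Let $h=0$ and $\beta/\log(n/m)\to b$, where $4/3<b<\infty$. Then*
$$\sup_{f\in\mathcal F_{n,m}}\mathbb E\|\hat f-f\|^2=(b+o(1))\,m\log(n/m).$$

**Proof:** See Appendix B.

For BIC we have $b=2$ when $\log m=o(\log n)$. Lowering the penalty therefore reduces the worst-case risk, and the constant can be brought arbitrarily close to $4/3$.

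### 3.2 A Lower Bound for All Standard Penalties

The next result shows that no standard penalty does better.

**Theorem 3.2.** *Assume (1), and fix $C_0$ and $\epsilon>0$. There are signals $f\in\mathcal F_{n,m}$ for which, on an event whose probability tends to one,*
$$\|\hat f-f\|^2\ge\left(\tfrac43-\epsilon\right)m\log(n/m)$$
*simultaneously for all standard penalties $(\beta,h)$.*

**Proof:** See Appendix B.

Neither the signal nor the event depends on the penalty. The bound therefore holds for a standard penalty chosen by cross-validation, by inspecting the whole solution path, or by an oracle that knows $f$.

The idea is easiest to see for $h=0$ and $\beta=b\log(n/m)$. We measure all quantities in units of $\log(n/m)$. The signal is a sum of about $m/2$ nearly orthogonal features, each with two changepoints and squared norm about $8/3$. The shape of a feature is chosen so that a fit with one changepoint misses at least half of its squared norm, and the best fit with one jump misses exactly a quarter. A spike placed on the largest nearby noise value lowers the cost by 2 and raises the squared error by 2. The main ways of fitting a feature are then as follows.

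| Fit | Changepoints | Contribution to (3) | Squared error |
|---|---|---|---|
| Ignore the feature | 0 | $8/3$ | $8/3$ |
| One change in slope | 1 | $\ge b+4/3$ | $\ge 4/3$ |
| Correct fit | 2 | $2b$ | $0$ |
| One jump, with a spike | 3 | $3b-4/3$ | $8/3$ |
| Correct fit, with two spikes | 6 | $6b-4$ | $4$ |

Both $b+4/3$ and $2b$ are convex combinations of $8/3$ and $3b-4/3$. Hence, once the feature is made slightly weaker, the second and third fits are not optimal for any $b$. Each remaining fit has an error of at least about $4/3$ per true changepoint.

## 4 A Location-Dependent Penalty

A constant penalty charges the same for a changepoint that could go almost anywhere as for one that must sit next to a particular noise value. We can separate the two by giving a discount at round locations, which the first kind can use and the second usually cannot.

Let $\nu(t)$ be the largest power of two dividing $t$. For a parameter $N$, put $\lambda=\log N$ and $\eta=\lambda^{-1/10}$, and replace (2) by
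$$\mathrm{pen}(\tau)=\sum_{t\in\tau}\beta_t,\qquad \beta_t=\left(\tfrac23+\eta\right)\max\left\{\log\frac{N}{\nu(t)},\,0\right\}+\eta\lambda. \tag{4}$$
A preference for dyadic locations is familiar from dyadic CART (Donoho, 1997). Here every location remains available.

**Theorem 4.1.** *There are absolute constants $C$ and $N_0$ such that, for all $n$, all $m\ge1$ and all $N\ge\max\{n/m,N_0\}$, the estimator with penalty (4) satisfies*
$$\sup_{f\in\mathcal F_{n,m}}\mathbb E\|\hat f-f\|^2\le\left(\tfrac23+C(\log N)^{-1/10}\right)m\log N .$$

**Proof:** See Appendix B.

**Corollary 4.2.** *Under (1),*
$$\inf_{\tilde f}\sup_{f\in\mathcal F_{n,m}}\mathbb E\|\tilde f-f\|^2=\left(\tfrac23+o(1)\right)m\log(n/m),$$
*where the infimum is over all estimators. Penalty (4) attains this with $N=n/m$. If $\log m=o(\log n)$ it also does so with $N=n$, a choice that does not involve $m$.*

**Proof:** The upper bounds follow from Theorem 4.1. For the lower bound, if $s\to\infty$ and $s/n\to0$, the minimax risk over vectors in $\mathbb R^n$ with at most $s$ non-zero entries is $(2+o(1))s\log(n/s)$ (Donoho et al., 1992; Johnstone, 2019, Chapter 8). For $s=\lfloor m/3\rfloor$ these vectors have at most $m$ non-zero second differences, and so lie in $\mathcal F_{n,m}$. ∎

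No new algorithm is needed. The CPOP recursion conditions on the most recent changepoint $s$ and adds $\beta$, and we add $\beta_s$ instead. Functional pruning remains valid, as it compares candidates with the same most recent changepoint. Inequality based pruning is justified by inserting two changepoints, so it remains valid with threshold $2\max_t\beta_t$.

## 5 Discussion

Under Gaussian noise and (1), the worst-case risk of CPOP with its best standard penalty can be halved, and no estimator can improve it further. This differs from sparse vector estimation, where a constant $L_0$ penalty already attains the minimax constant.

The results concern estimation of the mean. The features in Theorem 3.2 are on the border of detectability, so there is no conflict with consistency results for strong changes. The error terms decay slowly, and we have not tried to calibrate (4) for moderate $n$.

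Theorem 3.2 does not cover decreasing segment-length penalties, such as the multiscale penalty that Verzelen et al. (2023) use for changes in mean. We have not determined the best constant when $h$ is completely unrestricted. Our results place it between $2/3$ and $4/3$.

## Appendix A: Bounds for Least Squares Fits

Throughout the appendices $N\ge n/m$, and $\lambda=\log N$ is sufficiently large. The constant $C$ may change from line to line.

Given integer nodes $1=t_0<\cdots<t_q=n$, put $\ell_i=t_{i+1}-t_i$. The *hat* $\psi_i$ is linear between nodes, equals 1 at $t_i$ and equals 0 at the other nodes. Let $w_i$ be the length of its support. Direct summation gives
$$\|\psi_i\|^2\ge w_i/3,\qquad 0\le\langle\psi_i,\psi_{i+1}\rangle=\frac{\ell_i^2-1}{6\ell_i}\le\frac{\ell_i}{6}. \tag{5}$$
Hence any $g$ that is linear between the nodes satisfies
$$\sum_i w_i\,g(t_i)^2\le6\|g\|^2. \tag{6}$$

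### A.1 The Missed Signal

Let $f\in S_{\tau^0}$ with $|\tau^0|\le m$. Put $\mathcal A=\tau^0\cup\{1,n\}$, and let $D(t)$ be the distance from $t$ to $\mathcal A$.

The first lemma shows that the cross term in (3) is of lower order, uniformly in $\tau$. It combines the geometric decay of spline projections (Demko, 1977) with iterated logarithm bounds of the kind used by Gao et al. (2020) and Shen et al. (2022).

**Lemma A.1.**

(a) *For every $\tau$,*
$$\sum_I\max_{z\in I}D(z)\,r_\tau(z)^2\le CB(\tau)^2,$$
*where $I$ runs over the closed intervals between consecutive points of $\tau\cup\mathcal A$.*

(b) *There is a random variable $\xi$, with $\mathbb E\xi^2\le Cm\log\lambda$, such that $|\langle Z,r_\tau\rangle|\le\xi B(\tau)$ for every $\tau$.*

**Proof.** Take consecutive points $\alpha<\alpha'$ of $\mathcal A$. Let $\alpha=t_0<t_1<\cdots<t_{c+1}=\alpha'$ be the points of $\tau\cup\mathcal A$ in $[\alpha,\alpha']$, and define hats and widths within this interval. Put
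$$x_i=|r_\tau(t_i)|,\qquad u_i=\sqrt{w_i}\,x_i,\qquad U_\alpha^2=\sum_iu_i^2 .$$
By (6), $\sum_\alpha U_\alpha^2\le6B(\tau)^2$.

For $2\le i\le c-1$, the hat $\psi_i$ belongs to $S_\tau$ and so is orthogonal to $r_\tau$. By (5),
$$2w_ix_i\le\ell_{i-1}x_{i-1}+\ell_ix_{i+1}.$$
As $w_i=\ell_{i-1}+\ell_i$ and $\sqrt{\ell_{i-1}}+\sqrt{\ell_i}\le\sqrt{2w_i}$, it follows that
$$x_i\le\tfrac12\max\{x_{i-1},x_{i+1}\},\qquad u_i\le2^{-1/2}\max\{u_{i-1},u_{i+1}\}.$$

Consider any non-negative sequence with $z_i\le\theta\max\{z_{i-1},z_{i+1}\}$ for $2\le i\le c-1$, where $\theta<1$. Once it strictly increases in one direction, it must keep growing by a factor of at least $1/\theta$ until index 1 or $c$ is reached. So for each $1\le i\le c$ we have $z_i\le\theta^{|i-l|}z_l$, either for all $1\le l\le i$ or for all $i\le l\le c$.

Applied to $u$, this gives $\sum_iu_i\le CU_\alpha$. Applied to $x$, the first alternative gives
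$$\sqrt{D(t_i)}\,x_i\le\sum_{l=1}^i\sqrt{\ell_{l-1}}\,x_i\le\sum_{l=1}^i2^{l-i}u_l,$$
and the second alternative is symmetric. Therefore
$$\sum_{i=0}^{c+1}\sqrt{D(t_i)+w_i}\;x_i\le CU_\alpha. \tag{7}$$
For $z\in[t_i,t_{i+1}]$, the quantity $D(z)r_\tau(z)^2$ is at most the larger of $(D(t_l)+w_l)x_l^2$ for $l=i,i+1$. Squaring (7) and summing over $\alpha$ proves (a).

For (b), let $\xi_\alpha$ be the largest value of $j^{-1/2}|\sum Z_t|$, where the sum is over the first $j$ or the last $j$ integers of $(\alpha,\alpha']$, and $1\le j\le\alpha'-\alpha$. Lévy's maximal inequality on dyadic ranges of $j$, with a union bound, gives
$$\mathbb E\xi_\alpha^2\le C\log\log\{16(\alpha'-\alpha)\}\le C\{\log\lambda+(\alpha'-\alpha)/N\}.$$

Each $\psi_i$ is the average, over $v\in(0,1)$, of the indicators of the intervals $\{\psi_i>v\}$. Within $(\alpha,\alpha']$, the sum of $Z$ over such an interval is a difference of two partial sums from the end nearer to $t_i$. Each has at most $D(t_i)+w_i+1$ terms. So (7) gives
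$$\Big|\sum_{\alpha<t\le\alpha'}Z_t\,r_\tau(t)\Big|\le C\xi_\alpha U_\alpha .$$
By the Cauchy–Schwarz inequality we may take $\xi^2=C(Z_1^2+\sum_\alpha\xi_\alpha^2)$. ∎

### A.2 The Fitted Noise

A *dyadic interval* has the form $[i2^v,(i+1)2^v]$ for integers $i$ and $v\ge0$. Fix a deterministic family of dyadic intervals, called *cells*, with the following properties:

- they cover $[1,n]$ and have disjoint interiors;
- each has length at most $N$;
- there are at most $m\lambda^{c}$ of them, for a fixed $c$.

Let $T(\tau)$ be the number of dyadic intervals that lie within a cell and have at least three points of $\tau$ in their interior. Considering one length at a time shows that
$$T(\tau)\le\tfrac13|\tau|\log_2N. \tag{8}$$

**Lemma A.2.** *There is a random variable $W\ge0$, with $\mathbb EW\le Cm\lambda^{3/4}$, such that for every $\tau$*
$$G(\tau)\le(2\log2)\,T(\tau)+C\lambda^{3/4}|\tau|+W .$$
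*The constant $C$ depends only on $c$.*

**Proof.** We approximate $S_\tau$ by a space that has a short description, and then use a weighted union bound as in Birgé and Massart (2001).

Let $k=|\tau|$. Take as nodes $\tau$, $1$, $n$ and the multiples of $\lceil N\rceil$ in $[1,n]$. There are $q\le k+m+2$ hats, each of width at most $2\lceil N\rceil$. Let $\Gamma$ consist of $1$, $n$, these multiples and all endpoints of cells.

Give each hat an *anchor* in its closed support. If the support meets $\Gamma$, choose a point of $\Gamma$. Otherwise the support is interior to a cell and contains three points of $\tau$, and we choose the integer in it with the largest value of $\nu$.

In the second case, any dyadic interval with the anchor in its interior has the whole support in its interior. This is because the endpoints of the interval are divisible by a higher power of two than the anchor is. So every such interval within the cell is counted by $T(\tau)$.

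*Approximation.* Let $Q=\lceil\sqrt\lambda\rceil$. For a hat with anchor $x$ and width $w$, put $u=\lfloor\log_2w\rfloor+1$ and split $[x-2^u,x+2^u)$ into $2Q$ equal half-open intervals. Let $V_\tau\subset\mathbb R^n$ be the span of the indicators of all these intervals, over all hats. Its dimension is at most $2Qq$.

Replace each hat by its minimum over the observation times in each of its intervals. The error is zero on an interval containing at most one integer, and any other interval contains at most $4w/Q$ integers. The hat has height 1 and total variation at most 2, so the squared error is at most $8w/Q$. The error also vanishes wherever the hat does, and at most two hats are non-zero at any point. Hence (6) gives
$$\mathrm{dist}(g,V_\tau)^2\le C\|g\|^2/Q\qquad\text{for all }g\in S_\tau .$$
Writing $\Pi_V$ for the projection onto a space $V$, we obtain
$$\|P_\tau Z\|\le\|\Pi_{V_\tau}Z\|+CQ^{-1/2}\|\Pi_{S_\tau+V_\tau}Z\|. \tag{9}$$

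*Counting.* Fix $k$ and $T=T(\tau)$. The space $V_\tau$ is determined by the anchors and their values of $u$. List the anchors in increasing order.

First record the point of $\Gamma$, or the cell, to which each anchor belongs. This is a multiset of size $q$ from at most $Cm\lambda^c$ items, so there are at most $\exp\{C(k+m)\log\lambda\}$ choices.

An anchor outside $\Gamma$ is the midpoint of a dyadic interval. It is therefore given by a path in the binary tree of dyadic subintervals of its cell, and all vertices of this path are counted by $T$. If a vertex lies on the path of some earlier anchor, then by the ordering it lies on the most recent earlier path. So we record the depth at which the new path leaves that path, its final depth, and one bit for each new vertex.

The depths and the values of $u$ contribute a factor of at most $(C\lambda)^{3q}$, and there are at most $T$ bits. Hence there are at most
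$$2^T\exp\{C(k+m)\log\lambda\}$$
spaces $V_\tau$. There are at most $\binom nk\le\exp\{C(k+m)\lambda\}$ spaces $S_\tau+V_\tau$.

*Union bound.* For a fixed space $V$, Gaussian concentration gives
$$\mathbb P\big(\|\Pi_VZ\|>\sqrt{\dim V}+\sqrt{2x}\big)\le e^{-x}.$$
Apply this to both families of spaces, and sum over $k$ and over $T\le k\lambda$. By (9), with probability at least $1-e^{-x}$, every $\tau$ satisfies
$$\|P_\tau Z\|\le\sqrt{(2\log2)T(\tau)}+C\lambda^{1/4}\sqrt{|\tau|+m}+C\sqrt x .$$
Thus the inequality always holds if $C\sqrt x$ is replaced by a suitable random variable $W_0\ge0$ with $\mathbb EW_0^2\le C$. Now square, using (8) and
$$2\sqrt{k\lambda}\,W_0\le\lambda^{3/4}k+\lambda^{1/4}W_0^2 .$$
The result follows with $W=C(\lambda^{3/4}m+\lambda^{1/4}W_0^2)$. ∎

### A.3 The Shape of a Feature

In this subsection, norms and inner products are those of $L^2(0,\infty)$. For $x>0$ let
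$$\chi_x(t)=\sqrt3\,x^{-3/2}(x-t)_+,$$
which has unit norm. Let $\mathcal K$ be the set of all multiples of these functions. Let $\mathcal L$ be the set of functions that, for some $x>0$, are affine on $(0,x)$ and zero afterwards.

**Lemma A.3.** *There is a $\rho\in(0,1)$ such that $\phi=\chi_1-\chi_{\rho^2}$ satisfies*
$$\mathrm{dist}(\phi,\mathcal K)^2\ge\tfrac12\|\phi\|^2,\qquad\mathrm{dist}(\phi,\mathcal L)^2=\tfrac14\|\phi\|^2 .$$
*The second distance is attained at some break point $x_*>0$.*

**Proof.** For $x\le x'$ we have $\langle\chi_x,\chi_{x'}\rangle=K(\sqrt{x/x'})$, where $K(z)=(3z-z^3)/2$ is increasing on $[0,1]$. Thus
$$\tfrac12\|\phi\|^2=1-K(\rho)=\tfrac12(1-\rho)^2(2+\rho)\ge(1-\rho)^2 .$$
If $\rho^2<x<1$, then $\langle\phi,\chi_x\rangle^2\le\{1-K(\rho)\}^2\le1-K(\rho)$. Otherwise, for some $z\in(0,1]$,
$$|\langle\phi,\chi_x\rangle|=K(z)-K(\rho z)=\tfrac12(1-\rho)\{3z-(1+\rho+\rho^2)z^3\}\le1-\rho .$$
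So the first claim holds for every $\rho$.

The ratio $R(\rho)=\mathrm{dist}(\phi,\mathcal L)^2/\|\phi\|^2$ is continuous in $\rho$. Truncating $\phi$ at $\rho^2$ leaves a squared error of $(1-\rho^2)^3$, so $R(\rho)\to0$ as $\rho\to1$.

A unit vector $g\in\mathcal L$ with break point $x$ is bounded by $2x^{-1/2}$. Hence
$$|\langle g,\chi_{x'}\rangle|\le2\sqrt3\,\min\{x/x',x'/x\}^{1/2}. \tag{10}$$
For at least one $x'\in\{\rho^2,1\}$ the right-hand side is at most $2\sqrt{3\rho}$. So, as $\rho\to0$, we have $|\langle g,\phi\rangle|\le1+o(1)$ uniformly in $g$, while $\|\phi\|^2\to2$. This gives $\liminf_{\rho\to0}R(\rho)\ge1/2$, and so $R(\rho)=1/4$ for some $\rho$.

Finally, the norm of the projection of $\phi$ onto the affine functions on $(0,x)$ is continuous in $x$. By (10) it tends to zero as $x\to0$ and as $x\to\infty$, so it has a maximum. ∎

## Appendix B: Proofs

We write $B=B(\hat\tau)$, $G=G(\hat\tau)$ and $k=|\hat\tau|$. In B.1 and B.2 we take $N=n/m$. We start with Theorem 3.2, since its construction is reused for Theorem 3.1.

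### B.1 Proof of Theorem 3.2

Fix $\eta\in(0,1)$ and a positive integer $J$. Constants may depend on $\eta$, $J$ and $C_0$ unless stated otherwise. Every $o(\cdot)$ and $o_p(\cdot)$ term, and every event of probability tending to one, is uniform over standard penalties.

**The signal.** Put $\gamma=\frac83(1-\eta)$. With $\rho$ from Lemma A.3, choose $A$ so that $\phi=A(\chi_1-\chi_{\rho^2})$ has squared norm $\gamma$. For an integer scale $s$, define the *feature*
$$\phi_s(t)=A\sqrt\lambda\,\{\chi_s(t)-\chi_{\lceil\rho^2s\rceil}(t)\}\quad(t\ge1),\qquad\phi_s(t)=0\quad(t\le0).$$
As $s\to\infty$ we have $\sqrt{s/\lambda}\,\phi_s(t)-\phi(t/s)\to0$, uniformly in $t\ge1$.

For $1\le j\le J+1$ let
$$s_j=\lfloor N\lambda^{-4(J+1-j)}\rfloor,\qquad\delta_j=s_j/\lambda^2 .$$
Let $L=\lfloor m/(2J+2)\rfloor$ and $o_i=i\lfloor N\rfloor$, and set
$$f_t=\sum_{i=1}^L\sum_{j=1}^J\phi_{s_j}(t-o_i).$$
The $i$th block has changepoints at $o_i$ and $o_i+1$, and two more for each feature. So $f\in\mathcal F_{n,m}$.

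Feature $(i,j)$ has *zone* $o_i+[s_j/\lambda,\,s_j\lambda]$ and *core* $o_i+[s_j\lambda^{-1/3},\,s_j\lambda^{1/3}]$. The zones are disjoint. On each core, the sum of all the other features is linear.

Given a standard penalty, put
$$p(s)=\{\beta+h(s)\}/\lambda,\qquad \pi_0=p(1),\qquad \pi_j=p(\lceil\delta_j\rceil).$$
Then $\pi_0\le\pi_1\le\cdots\le\pi_{J+1}\le\pi_0+2C_0$. Define
$$v_j=\min\{\gamma,\ \ \pi_j+2\pi_0-2+\gamma/4,\ \ 2\pi_j+4\pi_0-4\}. \tag{11}$$

**Step 1: a competing segmentation.** We construct $\tau'$ with
$$F(\tau')\le\lambda L\Big(\sum_{j=1}^Jv_j+C_1\Big)+o_p(m\lambda),\qquad C_1=6+8C_0. \tag{12}$$

For each feature $(i,j)$ and each $x\in\{x_*,\rho^2,1\}$, let $t(x)$ maximise $Z_t^2$ over $o_i+[xs_j,\,xs_j+s_j/\lambda]$. This window contains $N^{1-o(1)}$ integers, so $\mathbb E(2\lambda-Z_{t(x)}^2)_+=o(\lambda)$. The sum of these shortfalls over all windows is therefore $o_p(m\lambda)$.

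A *spike at $t$* means the three changepoints $t-1,t,t+1$. Treat each feature according to which term attains the minimum in (11).

1. For the first term, use no changepoints and approximate the feature by zero.
2. For the second, use a spike at $t(x_*)$. Approximate the feature by the rescaled optimal element of $\mathcal L$, with its break moved to $t(x_*)$.
3. For the third, use spikes at $t(\rho^2)$ and $t(1)$. Approximate the feature by moving its two changepoints to these locations.

If $\beta\le3\lambda$, also include every $o_i$ and $o_i+1$. If $\beta>3\lambda$, the first term is always the minimum and we take $\tau'=\emptyset$. Either way, the sum of the approximations lies in $S_{\tau'}$.

The squared approximation errors in the three cases are $\gamma\lambda$, $\gamma\lambda/4$ and $0$, up to $o(\lambda)$. The error at scale $s$ is $O(\sqrt{\lambda/s})$ and is supported on $O(s)$ points. So errors at different scales in a block have inner product $o(\lambda)$, and errors in different blocks have disjoint supports. Hence $B(\tau')^2$ is at most the sum of the stated errors plus $o(m\lambda)$. By Lemma A.1(b), the cross term in $F(\tau')$ is $o_p(m\lambda)$.

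The space $S_{\tau'}$ contains the coordinate vector at the centre of each spike. So $G(\tau')$ is at least $2\lambda$ times the number of spikes, less $o_p(m\lambda)$.

To bound the penalty, charge each changepoint $\lambda p(s)$, where $s$ is the length of the segment before it.

- The first point of a spike in zone $j$ costs at most $\lambda\pi_{j+1}$, since $s_j\lambda\le\delta_{j+1}$. The other two cost $\lambda\pi_0$ each.
- Replacing $\pi_{j+1}$ by $\pi_j$ loses at most $2\lambda(\pi_{J+1}-\pi_1)\le4C_0\lambda$ per block.
- The points $o_i$ and $o_i+1$, if used, together cost at most $(6+4C_0)\lambda$.
- The last segment adds at most $C_0\log(2n)=o(m\lambda)$.

This proves (12).

**Step 2: the number of estimated changepoints.** We may assume $B^2+G\le2m\lambda$, as otherwise there is nothing to prove. The cross term in $F(\hat\tau)$ is then $o_p(m\lambda)$. Also
$$F(\hat\tau)\ge\mathrm{pen}(\hat\tau)-G-\xi^2\ge\mathrm{pen}(\hat\tau)-3m\lambda \tag{13}$$
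with probability tending to one.

If $\lambda\pi_0<1/2$, making every point a changepoint gives $F\le n/2-\|Z\|^2\le-n/3$, with probability tending to one. This contradicts (13), because $m\lambda=o(n)$. So $\lambda\pi_0\ge1/2$. Since $\mathrm{pen}(\hat\tau)\ge\lambda\pi_0k$, (12) and (13) now give
$$\pi_0k\le Cm,\qquad k\le Cm\lambda. \tag{14}$$

**Step 3: reduction to single features.** Call a point of $\hat\tau$ *marked* if it is the first or second of three consecutive changepoints that span a distance of at most $\delta_1$. Let $X$ be the number of marked points.

Apply Lemma A.2 with cells whose common length is the largest power of two not exceeding $\delta_1$. Each interval counted by $T(\hat\tau)$ has two marked points in its interior. So $T(\hat\tau)\le\frac12X\log_2N$, and
$$G\le\lambda X+C\lambda^{3/4}k+W.$$

Let $\kappa=\max\{\eta/4,\,1-\pi_0\}$, so that $0\le1-\kappa\le\min\{1,\pi_0\}$. By (14),
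$$(1-\kappa)G\le(1-\kappa)\lambda X+o_p(m\lambda).$$
Adding $F(\hat\tau)-F(\tau')\le0$ to $\kappa(B^2+G)$ gives
$$\kappa(B^2+G)\ge(1+\kappa)B^2+\mathrm{pen}(\hat\tau)-(1-\kappa)\lambda X-F(\tau')-o_p(m\lambda). \tag{15}$$

Give each point of $\hat\tau$ a *net charge*. This is $p(s)$, where $s$ is the length of the segment after it, less $1-\kappa$ if the point is marked. Every net charge is at least $\pi_0-1+\kappa\ge0$. For each feature let
$$\Phi=\frac{1+\kappa}{\lambda}\sum_{t\in\text{core}}r_{\hat\tau}(t)^2+(\text{total net charge in its zone}).$$
The first three terms on the right of (15) sum to at least $\lambda\sum\Phi$, where the sum is over all features.

Call a zone *good* if it contains at most $\lambda^{3/2}$ points of $\hat\tau$. By (14), all but $o(m)$ zones are good. We will show that, uniformly over good zones,
$$\Phi\ge v_j+\kappa\gamma-o(1). \tag{16}$$

**Step 4: the signal missed in a good zone.** For a feature at scale $s_j$, a *run* is a maximal sequence of consecutive points of $\hat\tau$ with gaps of at most $\delta_j$. We consider only runs that have a point in the core. In a good zone, each of these has length at most $s_j\lambda^{-1/2}$ and lies inside the zone.

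We claim that $\lambda^{-1}\sum_{\text{core}}r_{\hat\tau}(t)^2$ is at least

- $\gamma-o(1)$ if there is no run;
- $\gamma/2-o(1)$ if there is one run and it is a single point;
- $\gamma/4-o(1)$ if there is one run of any size.

To see this, subtract the other features, which are linear on the core. Measure time from $o_i$ in units of $s_j$, and values in units of $\sqrt{\lambda/s_j}$. The feature then converges to $\phi$, the core increases to $(0,\infty)$, and the length of the run tends to zero.

Suppose one of the bounds fails by a fixed amount along a subsequence. Then the rescaled fits have bounded norm. Any linear piece whose rescaled length tends to infinity therefore tends to zero uniformly. Passing to a further subsequence, the position of the run, if there is one, converges to some $x\in[0,\infty]$.

If there is no run, or if $x\in\{0,\infty\}$, the fit tends to zero pointwise. Otherwise the piece to the right of the run tends to zero, and along a further subsequence the piece to its left converges. The limit lies in $\mathcal L$. If the run is a single point then, by continuity of the fit, the limit lies in $\mathcal K$. In each case Fatou's lemma and Lemma A.3 give a contradiction.

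**Step 5: proof of (16).** We omit the $o(1)$ terms from Step 4. The last point of a run is unmarked and has net charge at least $\pi_j$. In a run of two points, neither point is marked.

If there is no run, then $\Phi\ge(1+\kappa)\gamma\ge v_j+\kappa\gamma$.

If there is one run and it has at least three points, then
$$\Phi\ge(1+\kappa)\gamma/4+\pi_j+2(\pi_0-1+\kappa)\ge v_j+\kappa(2+\gamma/4)\ge v_j+\kappa\gamma, \tag{17}$$
because $\gamma\le8/3$.

For the remaining cases, suppose first that $\kappa=1-\pi_0$. Then (17) holds for one run of any size. With two or more runs, $\Phi\ge2\pi_j\ge v_j+4\kappa\ge v_j+\kappa\gamma$.

Now suppose that $\kappa=\eta/4$, so that $\kappa\gamma\le2\eta/3$. Average the first two terms of (11), once with weights $(\frac23,\frac13)$ and once with weights $(\frac13,\frac23)$. Using $\pi_0\le\pi_j$, this gives
$$v_j\le\pi_j+\frac\gamma2-\frac{2\eta}3,\qquad v_j\le\pi_j+\pi_0-\frac{4\eta}3 .$$
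If there is one run of one point, then $\Phi\ge\pi_j+\gamma/2$ and the first inequality gives (16). If there is one run of two points, or there are at least two runs, then $\Phi\ge\pi_j+\pi_0$ and the second inequality gives (16).

**Conclusion.** A zone that is not good still has $\Phi\ge0\ge v_j+\kappa\gamma-2\gamma$. Substituting (12) and (16) into (15), and using $\kappa\ge\eta/4$, we obtain
$$\|\hat f-f\|^2\ge\lambda L\,(J\gamma-4C_1/\eta)-o_p(m\lambda).$$
Here $L\sim m/(2J+2)$, $\gamma/2=\frac43(1-\eta)$, and $C_1$ does not depend on $J$. The theorem follows on taking $\eta$ small and then $J$ large. ∎

### B.2 Proof of Theorem 3.1

**Upper bound.** Let $f\in S_{\tau^0}$ with $|\tau^0|\le m$. As $F(\hat\tau)\le F(\tau^0)\le\mathrm{pen}(\tau^0)$, Lemma A.1(b) gives, for any penalty,
$$B^2+G\le\mathrm{pen}(\tau^0)-\mathrm{pen}(\hat\tau)+2G+\lambda^{-1/2}B^2+\lambda^{1/2}\xi^2. \tag{18}$$
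Use Lemma A.2 with cells whose common length is the largest power of two not exceeding $N$. By (8), and because $b>4/3$, we eventually have
$$2G\le\left(\tfrac43\lambda+C\lambda^{3/4}\right)k+2W\le\beta k+2W .$$
So
$$(1-\lambda^{-1/2})(B^2+G)\le\beta m+2W+\lambda^{1/2}\xi^2 .$$
The last two terms have expectation $o(m\lambda)$, uniformly in $f$.

**Lower bound.** Use the signal of B.1 with $\gamma=2b(1-\eta)$. Now every $\pi_j$ equals $b+o(1)$, and $\kappa=\eta/4$. Take $\tau'=\emptyset$, so that (12) holds with $v_j=\gamma$ and $C_1=0$. Steps 2 to 4 carry over with adjusted constants, starting from the assumption $B^2+G\le2bm\lambda$.

It remains to check (16). It holds as before if there is no run. Otherwise, up to $o(1)$, the difference $\Phi-\gamma$ is at least

- $b-\gamma/2=b\eta$, for one run of one point;
- $2b-\gamma=2b\eta$, for one run of two points or for at least two runs;
- $3b-2-3\gamma/4\ge3b\eta/2$, for one run of at least three points.

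Each of these exceeds $\kappa\gamma$. Hence $\|\hat f-f\|^2\ge\lambda LJ\gamma-o_p(m\lambda)$. Take expectations, and then let $\eta\to0$ and $J\to\infty$. ∎

### B.3 Proof of Theorem 4.1

Here $\eta=\lambda^{-1/10}$ and all constants are absolute. Let $f\in S_{\tau^0}$ with $|\tau^0|\le m$, and define $\mathcal A$ and $D$ as in Appendix A.1. We show that little noise is fitted, by comparing $\hat\tau$ with a version of itself whose clusters of changepoints have been moved to round locations.

**The cells.** Call a dyadic interval $I$ *admissible* if its length satisfies
$$|I|=1\qquad\text{or}\qquad|I|\le\min\{N,\ \mathrm{dist}(I,\mathcal A)/\lambda\}.$$
Take as cells the maximal admissible intervals in $[1,n]$.

At most $2m$ cells are longer than $N/2$. A cell of length $2^v\le N/2$ has an inadmissible parent, and so lies within $C\lambda2^v$ of $\mathcal A$. There are thus at most $Cm\lambda$ cells of each length, and at most $Cm\lambda^2$ in all. So Lemma A.2 applies. Put $H=(2\log2)T(\hat\tau)$.

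**Rounding.** Call a cell *crowded* if it has at least three points of $\hat\tau$ in its interior. Form $\tau'$ from $\hat\tau$ by replacing the interior points of each crowded cell with the two endpoints of that cell.

Replace $P_{\hat\tau}f$ by its chord on each crowded cell. The result lies in $S_{\tau'}$. Since $f$ is linear on these cells, the new residual on each is the chord of $r_{\hat\tau}$. An endpoint $z$ of a crowded cell $I$ satisfies $|I|\le D(z)/\lambda$. Also, an interval between consecutive points of $\hat\tau\cup\mathcal A$ cannot contain a crowded cell, so it meets at most four of them. Lemma A.1(a) therefore gives
$$B(\tau')^2\le B^2+\sum_{I\text{ crowded}}|I|\max_{z\in\partial I}r_{\hat\tau}(z)^2\le(1+C/\lambda)B^2. \tag{19}$$

Next we compare penalties. Let $a=\frac23+\eta$. Each endpoint of a crowded cell $I$ costs at most $a\log(N/|I|)+\eta\lambda$. Each interior point $t$ costs exactly this amount plus $a\log(|I|/\nu(t))$.

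The point $t$ is interior to exactly $\log_2(|I|/\nu(t))$ dyadic subintervals of $I$. Every interval counted by $T(\hat\tau)$ lies in a crowded cell and has at least three such points in its interior. More points are removed from each crowded cell than are added, so
$$\mathrm{pen}(\hat\tau)-\mathrm{pen}(\tau')\ge3a(\log2)\,T(\hat\tau)=(1+3\eta/2)H. \tag{20}$$

**The fitted noise.** Combining $F(\hat\tau)\le F(\tau')$ with (19), (20), Lemma A.1(b) and $G(\tau')\ge0$ gives
$$(1+3\eta/2)H\le G+CB^2/\lambda+C\xi B .$$
By Lemma A.2, $G\le H+C\lambda^{3/4}k+W$. Eliminating $H$, and using $2\xi B\le\lambda^{-1/2}B^2+\lambda^{1/2}\xi^2$, we find
$$G\le C\eta^{-1}\left(\lambda^{3/4}k+W+\lambda^{-1/2}B^2+\lambda^{1/2}\xi^2\right). \tag{21}$$

**The risk.** Substitute (21) into the right-hand side of (18). We have $\mathrm{pen}(\tau^0)\le(\frac23+2\eta)m\lambda$. We also have $\mathrm{pen}(\hat\tau)\ge\lambda^{9/10}k$, which for large $\lambda$ absorbs the term $C\lambda^{17/20}k$ from (21). Hence
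$$(1-C\lambda^{-2/5})(B^2+G)\le\left(\tfrac23+2\eta\right)m\lambda+C\lambda^{1/10}\left(W+\lambda^{1/2}\xi^2\right).$$
The last term has expectation at most $Cm\lambda^{17/20}$, uniformly over $f\in\mathcal F_{n,m}$. This proves the theorem. ∎
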